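# The Round Complexity of Parallel Stochastic Gradient Descent with Sound Combiners

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic gradient descent (SGD) consumes its examples one after another. Maleki, Musuvathi and Mytkowicz proposed to parallelize it without changing its output, by letting each processor summarize its block of examples in a *model combiner*. For least squares, one round of combiners suffices. This paper determines what is possible beyond least squares. For logistic regression with $P$ processors and $f$ features, reproducing sequential SGD takes $\min\{P,\sqrt{Pf}\}$ rounds of communication, up to polylogarithmic factors and an arbitrarily small loss in the exponent. The lower bound is unconditional and covers arbitrary combiners of quasi-polynomial size. It holds from polylogarithmically many features upward, even if only one test prediction has to be right. The upper bound holds for every smooth convex loss and uses $O(f^2)$ numbers per message.

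## 1 Introduction

SGD is the standard way to train linear learners, and each of its steps starts where the last one ended. Popular parallel versions, such as Hogwild! [17] and model averaging [21], give up this order and return a different model.

SymSGD [13] aims to return the sequential model itself. Each processor reports how the result of its block depends on the model it starts from, and the reports are then composed. For least squares this dependence is affine, so a vector and a matrix describe it exactly. For logistic regression they give only a first-order approximation. This leaves a basic question: could a better combiner, or a few extra rounds, make the method sound for all smooth convex losses?

There is reason to hope so. A smooth convex SGD step with a stable learning rate never increases the distance between two models [9], so errors are not amplified. Moreover, the average loss can be minimized by cutting planes in about $f$ rounds, however many processors there are.

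This paper shows that the answer is no, and finds the right number of rounds. With polylogarithmically many features, logistic regression needs about $\sqrt P$ rounds. The number grows as $\sqrt{Pf}$ until $f=P$. From there on, passing the model from one processor to the next is essentially optimal.

The key idea is a way to run a long computation with maps that cannot push states apart. Each step of our computation wastes a small part of the squared norm of the model. We make the place where the waste lands depend on a hash of the input. After many steps the waste spells out a codeword of the input, so it can be collected and used again. Applied recursively, this keeps almost all of the norm through a computation far longer than the dimension.

We focus on communication. The examples come in a fixed, worst-case order, and local computation is free in both bounds. The lower bound is the main contribution. The upper bound applies a standard interior point method to a suitable convex combiner.

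## 2 Parallel SGD with Arbitrary Combiners

Let $S_D(w)$ be the model that SGD reaches from $w\in\mathbb R^f$ on a sequence $D$ of examples. Processor $i$ holds a block $D_i$, which may be empty. The initial model $w_0$ is public, and
$$w_i=S_{D_i}(w_{i-1}),\qquad i=1,\dots,P.$$
The goal is to approximate $w_P$.

A map is *nonexpansive* if it is 1-Lipschitz in the Euclidean norm. A gradient step on a convex loss is nonexpansive when the learning rate times the smoothness constant is at most 2 [9]. For logistic regression with learning rate $\alpha$, a positive example $x$ gives the update
$$w\leftarrow w+\frac{\alpha\,x}{1+\exp(x\cdot w)}.\tag{1}$$
It is nonexpansive for $\|x\|\le1$ and $\alpha\le 8$.

### 2.1 Protocols

In each round of a *protocol*, all processors simultaneously broadcast $B$ bits. A message is an arbitrary function of the sender's block, the earlier messages and random coins. The output is a function of the messages and the coins.

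### 2.2 The Number of Rounds

**Theorem 2.1.** For every $\varepsilon\in(0,1)$ there is a constant $C$ with the following property. Let $P,B\ge2$, $\alpha\in(0,4]$, $\Lambda=(\log_2 PB)^C$ and $f\ge\Lambda$. There are a unit vector $x_{\rm test}\in\mathbb R^f$ and a distribution over logistic regression datasets $(D_1,\dots,D_P)$ such that, starting from $w_0=0$:

1. Every dataset has at most $2^\Lambda/\alpha$ examples, all of unit norm, and satisfies $|x_{\rm test}\cdot w_P|\ge\|w_P\|/2\ge1$.
2. Every protocol with $B$-bit messages that outputs the sign of $x_{\rm test}\cdot w_P$ with probability at least $2/3$ needs at least
$$\frac1\Lambda\,\min\{P,\sqrt{Pf}\}^{1-\varepsilon}$$
rounds.

In particular, the bound applies to computing $w_P$ with any relative error below $1/2$. Sections 3 to 5 give the proof.

**Theorem 2.2.** Suppose every $S_{D_i}$ is nonexpansive and $\|w_i\|\le W$ for all $i$, where $W$ is public. For $0<\zeta\le W/2$, a deterministic protocol finds $w_P$ to within distance $\zeta$ in $O(\sqrt{Pf}\log(PfW/\zeta))$ rounds, with messages of $O(f^2\log(PfW/\zeta))$ bits.

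Section 6 gives the protocol. Passing a rounded model along the processors takes $P$ rounds. On the datasets of Theorem 2.1 we can take $W=2^\Lambda$ and $\zeta=1/2$. So for a polynomial message size such as $B=(Pf)^3$, the upper and lower bounds differ only by $\varepsilon$ in the exponent and by powers of $\log Pf$.

### 2.3 Examples

**Least squares.** Here $S_D$ is affine, and one round with $O(f^2)$ numbers per processor suffices [13].

**Richer combiners.** Jacobians, their random projections, Taylor expansions of any fixed order and polynomial-size coresets are all messages, once written with polynomially many bits. Theorem 2.1 applies to all of them. It also covers protocols that recompute them adaptively in every round.

**One-round combiners.** Taking $P=f^3$ and $\varepsilon=1/4$ shows that a sound one-round combiner for logistic regression needs $\exp(f^{\Omega(1)})$ bits. This concerns long worst-case blocks, and does not conflict with the accuracy that [13] observes on short blocks of real data.

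## 3 Computing with Projections

We first compute with projections onto halfspaces $\{w:n\cdot w\ge0\}$. Section 5 turns them into logistic examples. Such a projection is nonexpansive and commutes with multiplication by nonnegative scalars. It neither reads nor changes coordinates outside the support of $n$.

### 3.1 Moves

A *register* is a set of coordinates, and *mass* means squared norm. We write $e$ both for a coordinate and for its unit vector. A *move* is specified by:

- two disjoint registers, the source and the target, and a *waste coordinate* $e$ outside both;
- unit vectors $u_z$ in the source and $v_z$ in the target, indexed by a finite set $Z$;
- masses $\mu_u\ge\mu>0$ and $\mu_v,\mu_e\ge0$;
- a *waste rate* $\gamma\in(0,1]$ such that

$$u_z\cdot u_{z'}\le\gamma/2\quad\text{and}\quad v_z\cdot v_{z'}\ge0\qquad\text{for all }z\ne z'.\tag{2}$$

The targets $v_z$ need not be distinct. A vector is *admissible* for the move if it equals
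$$r\left(\sqrt{\mu_u}\,u_z+\sqrt{\mu_v}\,v_z+\sqrt{\mu_e}\,e\right)+w^\perp,$$
where $z\in Z$, $r\ge0$, and $w^\perp$ vanishes on the source, the target and $e$. Its *ideal image* is
$$r\left(\sqrt{\mu_u-\mu}\,u_z+\sqrt{\mu_v+(1-\gamma)\mu}\,v_z+\sqrt{\mu_e+\gamma\mu}\,e\right)+w^\perp.$$
Thus a move preserves total mass, and does nothing when its coordinates are all zero.

**Lemma 3.1.** For every move and every integer $M\ge8$, there is a sequence of $M|Z|$ halfspace projections that takes each admissible vector of norm at most 1 to within $11M^{-1/4}$ of its ideal image.

*Proof.* See Section 9.1. ∎

A sequence of moves has an *ideal run* from $w$ if $w$ is admissible for the first move and each ideal image is admissible for the next. Projections are nonexpansive, so the errors in Lemma 3.1 only add along an ideal run. It therefore suffices to construct ideal runs.

### 3.2 Encoding a Pointer

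Let $m\ge64$ and $K\ge64$ be powers of two with $4^m\ge8K$. Put
$$q=16mK,\qquad \rho=\frac mq=\frac1{16K},\qquad\gamma_0=2\rho^2.$$
Fix integers $n\ge1$ and $L\ge0$ with $(L+1)n\le m$. A *pointer* is an element of $\Omega=\mathbb F_q^n$. A *state* of level $i\le L$ is an element of $Z_i=\Omega^{L-i+1}$. We write $z[y]$ for the state $z$ with its last pointer replaced by $y$.

Read a state $z$ as the coefficient list of a polynomial of degree less than $m$, with value $z(\beta)$ at $\beta\in\mathbb F_q$. Its *code* is the unit vector
$$c(z)=\frac1q\sum_{\beta,\beta'\in\mathbb F_q}e_{\beta,z(\beta),\beta',z(\beta')}\in\mathbb R^{q^4}.$$
Distinct states of the same level agree at fewer than $m$ points, so
$$0\le c(z)\cdot c(z')\le\rho^2.\tag{3}$$
By Equation 3, one move of waste rate $\gamma_0$ can apply any function to an encoded state. A chain of such moves loses most of its mass after about $1/\gamma_0$ steps. The next section removes this limit.

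## 4 Reducing the Waste of a Computation

### 4.1 Gadgets

A *gadget* is a sequence of moves on two registers $\mathsf{In}$ and $\mathsf{Out}$ of size $q^4$, a waste coordinate $e$, and a workspace. A superscript names the register that holds a vector.

**Lemma 4.1.** For each $i\le L$ there is a number $\lambda_i\in(0,\frac1{4K}]$ with the following property. For any $g_1,\dots,g_{K^i}:\Omega\to\Omega$, with composition $G=g_{K^i}\circ\dots\circ g_1$, there is a gadget that has the ideal run
$$c(z)^{\mathsf{In}}\ \longmapsto\ \sqrt{1-\lambda_i}\;c(z[G(y)])^{\mathsf{Out}}+\sqrt{\lambda_i}\;e$$
for every $z\in Z_i$, where $y$ is the last pointer of $z$.

The bound on the waste does not depend on $i$. Note also that the gadget leaves its input register and its workspace at zero.

### 4.2 Recycling the Waste

*Proof of Lemma 4.1.* For $i=0$, use one move with $u_z=c(z)$ and $v_z=c(z[g_1(y)])$. Then $\lambda_0=\gamma_0$.

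To pass from level $i$ to level $i+1$, split the functions into $K$ consecutive groups of $K^i$, with compositions $G_1,\dots,G_K$. For $z\in Z_{i+1}$, let $y_0$ be its last pointer and put $y_j=G_j(y_{j-1})$. A pair $(z,y)$ is a state of level $i$.

The workspace has registers $\mathsf X_v$ and $\mathsf Y_v$ of size $q^4$ for each $v\in\mathbb F_q$, with unions $\mathsf X$ and $\mathsf Y$. It also has a *label register* with coordinates $e_{\beta,v}$ for $\beta,v\in\mathbb F_q$, and the workspace of the level-$i$ gadgets. Enumerate $\mathbb F_q$ as $\beta_{t,j}$, with $1\le t\le16m$ and $1\le j\le K$.

The gadget makes $m$ passes. A pass that begins with mass $\theta$ in $\mathsf{In}$ proceeds as follows. All moves outside the calls use the waste coordinate $e$.

1. For $t=1,\dots,16m$:
   - **Load.** Move mass $\theta/(16m)$ from $c(z)$ in $\mathsf{In}$ to $c(z,y_0)$ in $\mathsf X_{z(\beta_{t,1})}$. This move has index $z$, target $\mathsf X$ and rate $\gamma_0$.
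   - For $j=1,\dots,K$, with $\beta=\beta_{t,j}$:
     - **Call.** For every $v\in\mathbb F_q$, run the level-$i$ gadget for $G_j$ with input $\mathsf X_v$, output $\mathsf Y_v$ and waste coordinate $e_{\beta,v}$.
     - **Forward.** Move all mass from $c(z,y)$ in $\mathsf Y_{z(\beta)}$ to $c(z,y)$ in $\mathsf X_{z(\beta_{t,j+1})}$. This move has index $(z,y)$, source $\mathsf Y$, target $\mathsf X$ and rate $\gamma_0$. When $j=K$, move the mass to $c(z[y])$ in $\mathsf{Out}$ instead.
2. **Recycle.** Move all mass in the label register to $c(z)$ in $\mathsf{In}$. This move has index $z$ and rate $4\rho$. Its source vectors are given in Equation 4 below.

After the last pass, a move of rate 1 sends what remains in $\mathsf{In}$ to $e$. Its target, which receives nothing, is any fixed unit vector in $\mathsf X$.

Each move is defined for all values of its index. So the gadget does not depend on its input, and only the calls depend on the functions.

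*The ideal run.* Suppose a pass starts with an empty workspace, a multiple of $c(z)$ in $\mathsf{In}$, and a multiple of $c(z[y_K])$ in $\mathsf{Out}$. In a Call step, only the call with $v=z(\beta)$ sees a nonzero vector. By induction it turns $c(z,y_{j-1})$ into $c(z,y_j)$, leaves a fraction $\lambda_i$ of its mass on $e_{\beta,z(\beta)}$, and clears its input and workspace. The other calls do nothing, even if they share that workspace and run before or after the active call.

The Load and Forward moves satisfy Equation 2 by Equation 3. Every deposit in $\mathsf{Out}$ is along the same vector $c(z[y_K])$. All masses are independent of $z$ and of the functions. Hence the mass parameters of each move can be fixed in advance so that its input is admissible.

After Step 1, the registers $\mathsf{In}$, $\mathsf X$ and $\mathsf Y$ are zero. For $\beta=\beta_{t,j}$, the coordinate $e_{\beta,z(\beta)}$ has mass
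$$\omega_\beta=\frac{\theta}{16m}\,\lambda_i(1-\gamma_0)^j(1-\lambda_i)^{j-1}.$$
So the label register holds mass $\omega=\sum_\beta\omega_\beta\le K\lambda_i\theta\le\theta/4$ along
$$u_z=\sum_\beta\sqrt{\omega_\beta/\omega}\;e_{\beta,z(\beta)}.\tag{4}$$
Since $K(\gamma_0+\lambda_i)\le1/2$, any two of the $\omega_\beta$ are within a factor 2 of each other. Distinct states agree at fewer than $m$ of the $q$ points, so $u_z\cdot u_{z'}\le2\rho$. Thus Recycle satisfies Equation 2. It restores the conditions for the next pass, with mass at most $\theta/4$ in $\mathsf{In}$.

*The waste.* One pass adds mass at most
$$(K+1)\gamma_0\theta+4\rho\omega\le\tfrac54\rho\,\theta$$
to $e$. The values of $\theta$ sum to at most $4/3$, and at most $4^{-m}$ remains in $\mathsf{In}$ after the last pass. Therefore
$$0<\lambda_{i+1}\le\tfrac53\rho+4^{-m}\le\frac1{8K}+\frac1{8K}=\frac1{4K}.$$
All other mass ends in $\mathsf{Out}$. ∎

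### 4.3 Trading Features for Processors

The $q$ calls of a Call step can be arranged in two ways. At a *wide* level they have separate workspaces and advance together. At a *narrow* level they share one workspace and run one after another.

A *layer* is a consecutive list of moves that depends on at most one of the functions $g_j$. Let $Q\ge3mq$.

**Lemma 4.2.** With $L_1$ wide levels and $L_2$ narrow levels, where $L=L_1+L_2$, the level-$L$ gadget has at most $Q^{2L}$ moves. They can be divided into at most $Q^{L_1+2L_2}$ layers. The workspace has at most $3Lq^{L_1+5}$ coordinates.

*Proof.* Level 0 has one move and no workspace. Each further level has $mq$ Call steps and $m(16m+q+1)+1\le2mq$ moves of its own. So it multiplies the number of moves by at most $3mq^2\le Q^2$. A narrow level multiplies the number of layers by at most the same factor.

At a wide level, the $q$ calls use disjoint coordinates, and their corresponding layers depend on the same function. We merge these layers. The number of layers then grows by a factor of at most $3mq\le Q$.

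Each level adds $2q^5+q^2\le3q^5$ coordinates. A wide level also multiplies the earlier workspace by $q$. ∎

Every level makes the computation $K$ times longer. When $K$ is a large power of $m$, a wide level costs about $K$ times more features and $K$ times more processors. A narrow level costs about $K^2$ times more processors. In both cases $Pf$ grows by about $K^2$, which explains the bound $\sqrt{Pf}$.

## 5 Logistic Regression Implementation

This section turns the gadget into a dataset. At a large scale, a repeated example acts like a projection.

**Lemma 5.1.** Let $\alpha\in(0,4]$ and $R\ge1$.

(a) If $\|x\|=1$ and $\|w\|\le R$, then $\lceil2R/\alpha\rceil$ repetitions of update (1) end within $\ln(2R+4)+5$ of the projection of $w$ onto $\{w':x\cdot w'\ge0\}$.

(b) For orthogonal unit vectors $u$ and $e'$, some sequence of at most $4R^2/\alpha+1$ unit examples in their span takes $0$ to within distance 8 of $Ru$.

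*Proof.* (a) Only the component $s=x\cdot w$ changes, and the projection replaces its initial value $s_0$ by $\max(s_0,0)$. Each step raises $s$ by at most $\alpha$, and by at least $\alpha/2$ while $s\le0$. So the final value is at least $\max(s_0,0)$.

Let $r=\lceil2R/\alpha\rceil$. Once $s\ge\ln(\alpha r)$, all remaining steps together add at most 1. So the final value is at most $\max(s_0,0)+\ln(\alpha r)+5$, and $\alpha r\le2R+4$.

(b) At $w=su+te'$, use the example $x=u/R-\operatorname{sgn}(t)\sqrt{1-R^{-2}}\,e'$, with $\operatorname{sgn}(0)=1$. While $s<R$ we have $x\cdot w\le1$, so the step has length between $\alpha/4$ and $\alpha$. Hence $|t|\le\alpha$ throughout, and each step raises $s$ by between $\alpha/(4R)$ and $\alpha/R$. Stop when $s\ge R$. ∎

The hard computation is pointer chasing. We use the following variant of the round lower bound of Nisan and Wigderson [16].

**Lemma 5.2.** Let $g_1,\dots,g_H:\Omega\to\Omega$ be independent uniformly random functions. Fix $y_0$ and put $y_j=g_j(y_{j-1})$. Let $\chi:\Omega\to\{+,-\}$ take both values equally often. Suppose each processor's block is determined by one specified function $g_j$. Then a protocol with fewer than $H$ rounds outputs $\chi(y_H)$ with probability at most
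$$\tfrac12+H\sqrt{HPB/|\Omega|}.$$

*Proof.* See Section 9.2. ∎

*Proof of Theorem 2.1.*

**Parameters.** Put $k=\lceil3/\varepsilon\rceil$, $\ell=\lceil\log_2PB\rceil$ and $n=2\ell$. Let $m$ be the least power of two with $m\ge\max(64,2\ell^2)$ and $4^m\ge8m^k$. Put $K=m^k$ and $Q=m^{k+3}$, so that $Q\ge3mq$. Since $m=O_\varepsilon(\ell^2)$, we have $Q^6\le\Lambda\le f$ when $C$ is large enough. With $\phi=\min(P,f)$, choose
$$L_1=\max\{0,\lfloor\log_Q\phi\rfloor-6\},\qquad L_2=\left\lfloor\tfrac12(\log_QP-L_1)\right\rfloor.$$
Then $Q^{L_1+2L_2}\le P$ and $Q^{L_1+6}\le f$. Also $L+1\le\ell$, so $(L+1)n\le m$ as required.

Let $H=K^L$, which is at most $P$. Since $L\ge\log_Q\sqrt{P\phi}-5$ and $K\ge Q^{1-\varepsilon}$,
$$H\ge(\sqrt{P\phi})^{1-\varepsilon}/Q^5\ge\min\{P,\sqrt{Pf}\}^{1-\varepsilon}/\Lambda.$$

**Moves.** Take the level-$L$ gadget for uniformly random $g_1,\dots,g_H$, and fix $y_0\in Z_L=\Omega$. A balanced $\chi$ exists because $|\Omega|$ is even. Append one move of rate $\gamma_0$ that takes all mass from $c(y)$ in $\mathsf{Out}$ to $e_{\chi(y)}$, where $e_+$ and $e_-$ are new coordinates.

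Let $x_{\rm test}=(e_+-e_-)/\sqrt2$. The ideal run from $c(y_0)^{\mathsf{In}}$ ends at a unit vector $w^*$ with
$$\chi(y_H)\;x_{\rm test}\cdot w^*=\sqrt{(1-\lambda_L)(1-\gamma_0)/2}\ge2/3.$$
Including one spare coordinate $e'$, the number of coordinates used is at most
$$3Lq^{L_1+5}+2q^4+4\le Q^{L_1+6}\le f.$$

**Examples.** There are at most $P^2+1$ moves, each with at most $q^m$ indices. Apply Lemma 3.1 with $M=(220(P^2+1))^4$. This gives at most $N=(P^2+1)Mq^m$ projections, which take $c(y_0)^{\mathsf{In}}$ to within $1/20$ of $w^*$.

Choose $R=O(N^2)$ with
$$8+N(\ln(2R+4)+5)\le R/20.$$
Begin the dataset with the examples of Lemma 5.1(b) for $u=c(y_0)^{\mathsf{In}}$. Then replace each projection by its unit normal, repeated as in Lemma 5.1(a).

The exact projections, started at $Ru$, stay in the ball of radius $R$. Update (1) is nonexpansive, so the errors add, and the final model satisfies $\|w_P-Rw^*\|\le R/10$. Consequently
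$$\chi(y_H)\,x_{\rm test}\cdot w_P\ge0.56R\ge\|w_P\|/2\ge1.$$
There are $O(N^4/\alpha)$ examples. Since $\log N=O(\log P+m\log q)$, this is at most $2^\Lambda/\alpha$ for large enough $C$. This proves the first claim.

**Rounds.** Give consecutive layers to consecutive processors, one layer each. The initial examples and the appended move depend on no $g_j$, so they can join the first and last layers. Each block is now determined by one function.

We have $|\Omega|=q^n\ge(PB)^8$ and $H\le P$. By Lemma 5.2, a protocol with fewer than $H$ rounds finds the sign with probability at most $1/2+(PB)^{-2}<2/3$. ∎

## 6 Convex Model Combiners

For the upper bound, we describe each block by a convex body instead of a matrix. Rescale so that $W=1$ and $\zeta\le1/2$. Let $\mathcal K_i\subset\mathbb R^{2f+1}$ consist of the points within distance $\kappa=\zeta^2/(20P)$ of
$$\operatorname{conv}\left\{\left(u,\ S_{D_i}(u),\ \|u\|^2-\|S_{D_i}(u)\|^2\right):\|u\|\le1\right\}.$$
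Processor $i$ knows $\mathcal K_i$. Let $\mathcal K=\prod_i\mathcal K_i$. For $z=(a_i,b_i,s_i)_{i\le P}$, with $b_0=w_0$, define the public convex function
$$\Phi(z)=\sum_is_i+\|b_P\|^2-\|w_0\|^2+2\sum_i\|a_i-b_{i-1}\|.$$
The next lemma shows that minimizing $\Phi$ combines the blocks soundly.

**Lemma 6.1.** We have $\min_{\mathcal K}\Phi\le0$. Every $z\in\mathcal K$ satisfies $\|b_P-w_P\|^2\le\Phi(z)+3P\kappa$.

*Proof.* Taking $u=w_{i-1}$ in block $i$ gives $\Phi=0$. For the second claim, consider the affine function
$$s-2a\cdot w_{i-1}+2b\cdot w_i+\|w_{i-1}\|^2-\|w_i\|^2$$
of $(a,b,s)$. At the point generated by $u$ it equals $\|u-w_{i-1}\|^2-\|S_{D_i}(u)-w_i\|^2\ge0$. Its gradient has norm at most 3, so it is at least $-3\kappa$ on $\mathcal K_i$. Summing over $i$ gives
$$-3P\kappa\le\sum_is_i-\|w_0\|^2+2b_P\cdot w_P-\|w_P\|^2-2\sum_i(a_i-b_{i-1})\cdot w_{i-1}.$$
The right side is at most $\Phi(z)-\|b_P-w_P\|^2$. ∎

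Every convex body in $\mathbb R^d$ has a $d$-self-concordant barrier [12]. Processor $i$ takes such a barrier for $\mathcal K_i$, and in each round broadcasts its gradient and Hessian at the current point. The sum of the barriers has parameter $P(2f+1)$, so path following takes about $\sqrt{Pf}$ rounds. Section 9.3 completes the proof of Theorem 2.2, including the rounding of messages.

## 7 Related Work

Most parallel SGD schemes [17, 21] are judged by the loss they reach. The goal of keeping the sequential output through combiners comes from Maleki et al. [13]. Jambulapati et al. [10] evaluate linear recurrences with rank-one updates in polylogarithmic depth. Devarakonda and Demmel [4] reorganize logistic SGD to communicate less often, using Gram matrices that grow with the number of steps grouped together. Gonzalez et al. [8] relate the speed of repeated linearization to the Lyapunov exponent of a recurrence, and obtain fast convergence for strictly contracting systems. Nonexpansive maps lie on the boundary of that regime.

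Lower bounds for parallel convex optimization, such as those of Diakonikolas and Guzmán [6] and Woodworth et al. [20], concern minimization through oracles. Their hard instances have more dimensions than rounds. Theorem 2.1 allows arbitrary messages, and its number of rounds can be superpolynomial in the dimension. Chatziafratis et al. [3] show that online gradient descent can encode polynomial-space computations. Their soft-margin SVM updates are discontinuous and can amplify small differences, which the updates considered here cannot do.

Several of our tools have earlier sources. Dragging a vector by small projections is Moreau's catching-up scheme [14], and also the quantum Zeno dragging of Aharonov and Vardi [1]. Nearly orthogonal vectors built from polynomials appear in DeVore [5]. Keeping the input next to an intermediate value and clearing the workspace recursively recall Bennett's reversible simulations [2]. Kalai et al. [11] use codes to stop errors from compounding in a convex relaxation of a computation. To our knowledge, the recycling of waste in Section 4 is new.

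Lastly, the body in Section 6 is a form of the convex representations of monotone operators due to Fitzpatrick [7] and Penot [18]. The protocol is proximal path following, as in Tran-Dinh et al. [19].

## 8 Conclusion

One round of combiners reproduces sequential SGD for least squares. Logistic regression needs about $\min\{P,\sqrt{Pf}\}$ rounds, and no smooth convex loss with a stable learning rate needs more. This paper leaves open whether the $\varepsilon$ in the exponent can be removed, and how many rounds are needed when all blocks are sampled independently from one distribution.

## 9 Appendix

### 9.1 Proof of Lemma 3.1

Rescale the masses so that $\mu_u+\mu_v+\mu_e=1$. All normals below are supported on the coordinates of the move. By homogeneity, it suffices to treat $r=1$ and $w^\perp=0$.

**Construction.** Put
$$\Delta=\frac{\sqrt{\mu_u}-\sqrt{\mu_u-\mu}}M,\qquad a_k=\sqrt{\mu_u}-k\Delta,\qquad h_k=\Delta\,a_{k+1}.$$
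The $h_k$ are nonnegative and nonincreasing, and $\Delta,h_k\le1/M$. Starting from $b_0=\sqrt{\mu_v}$ and $t_0=\sqrt{\mu_e}$, define $b_{k+1}\ge b_k$ and $t_{k+1}\ge t_k$ by
$$(b_{k+1}-b_k)\,b_{k+1}=(1-\gamma)h_k,\qquad(t_{k+1}-t_k)\,t_{k+1}=\gamma h_k.$$
Let $p^k_z=a_ku_z+b_kv_z+t_ke$ and $n^k_z=p_z^{k+1}-p_z^k$. Sweep $k$, for $0\le k<M$, projects onto the halfspaces with normals $n_z^k$, $z\in Z$, in any fixed order.

**Every sweep is nearly exact.** We have
$$n^k_{z'}\cdot p_z^{k+1}=h_k\left(-u_z\cdot u_{z'}+(1-\gamma)\,v_z\cdot v_{z'}+\gamma\right).$$
This is zero for $z'=z$, and nonnegative otherwise by Equation 2. So every projection of sweep $k$ fixes $p_z^{k+1}$, and the one with normal $n^k_z$ takes $p_z^k$ to $p_z^{k+1}$. By nonexpansiveness, the sweep takes $p_z^k$ to within
$$\|n_z^k\|\le\sqrt{\Delta^2+h_k}\le\sqrt{2/M}$$
of $p_z^{k+1}$.

**All but six sweeps are exact.** Let $3\le k\le M-4$. Since $t_{j+1}^2-t_j^2\ge\gamma h_j$, we have $t_{k+1}^2\ge(k+1)\gamma h_k>0$. Also $a_k\ge(M-k)\Delta$. Hence
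$$\frac{t_k}{t_{k+1}}=1-\frac{\gamma h_k}{t_{k+1}^2}\ge\frac34,\qquad\frac{a_{k+1}}{a_k}\ge\frac34.$$
For $z'\ne z$ it follows that
$$n^k_{z'}\cdot p_z^k\ge-\frac\gamma2\Delta a_k+(t_{k+1}-t_k)t_k\ge\gamma h_k\left(-\frac23+\frac34\right)\ge0.$$
So the other projections fix $p_z^k$ as well, and the sweep takes $p_z^k$ exactly to $p_z^{k+1}$. All sweeps together therefore take $p_z^0$ to within $6\sqrt{2/M}$ of $p_z^M$.

**The endpoint.** We have $a_M=\sqrt{\mu_u-\mu}$ and $\mu=\sum_k(2h_k+\Delta^2)$. Also $b_{k+1}^2-b_k^2=2(1-\gamma)h_k-(b_{k+1}-b_k)^2$. Therefore
$$\mu_v+(1-\gamma)\mu-b_M^2=(1-\gamma)M\Delta^2+\sum_k(b_{k+1}-b_k)^2.$$
The right side is nonnegative, so $b_M\le1$. Each increment of $b$ is at most $M^{-1/2}$, so the right side is at most $2M^{-1/2}$. Thus $b_M$ is within $\sqrt2M^{-1/4}$ of its ideal value. The same argument applies to $t_M$. The total error is at most $6\sqrt{2/M}+2M^{-1/4}\le11M^{-1/4}$. ∎

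### 9.2 Proof of Lemma 5.2

Fix the coins so that the success probability does not decrease, and pad the protocol to $H-1$ rounds. Merge the processors whose blocks are determined by $g_j$ into player $j$. Let $\Pi_r$ be the transcript of the first $r$ rounds.

The inputs consistent with a transcript form a product set. So the functions are independent given $\Pi_r$. Moreover, the conditional law of $g_j$ is determined by $\Pi_{r-1}$ and player $j$'s messages in round $r$.

For $0\le r<H$, let $\delta_r(y)$ be the total variation distance from uniform of the law of $g_{r+1}(y)$ given $\Pi_r$. The values of $g_{r+1}$ are independent a priori, so
$$\sum_yI(g_{r+1}(y);\Pi_r)\le I(g_{r+1};\Pi_r)\le rPB.$$
Pinsker's and Jensen's inequalities give
$$\mathbb E\,\frac1{|\Omega|}\sum_y\delta_r(y)\le\sqrt{HPB/|\Omega|}.$$

Let $V_r=(\Pi_r,g_1,\dots,g_r)$. It determines $y_r$. By conditional independence, the law of $y_{r+1}$ given $V_r$ is at distance $\delta_r(y_r)$ from uniform.

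Now let $r\ge1$ and condition on $V_{r-1}$. The pointer $y_r$ is a function of $g_r$, while the whole function $\delta_r$ is determined by $g_{r+1}$. So the two are independent. Since $0\le\delta_r\le1$,
$$\mathbb E\,\delta_r(y_r)\le\mathbb E\,\delta_{r-1}(y_{r-1})+\sqrt{HPB/|\Omega|}.$$
We have $\delta_0=0$. So the law of $y_H$ given $V_{H-1}$ is on average within $H\sqrt{HPB/|\Omega|}$ of uniform. The output is a function of $V_{H-1}$ and $\chi$ is balanced, which proves the lemma. ∎

### 9.3 Proof of Theorem 2.2

Call a quantity *polynomial* if it is at most a fixed power of $Pf/\zeta$. For $\|u\|\le1$, nonexpansiveness gives $\|S_{D_i}(u)\|\le3$. So there are public polynomial bounds $\Delta\ge1$ on the diameter of $\mathcal K$ and $\Gamma\ge1$ on the subgradients of $\Phi$ over $\mathcal K$.

Let $\psi$ be the sum of the barriers. It has parameter $\nu=P(2f+1)$. Write $\|h\|_p^2=h^T\nabla^2\psi(p)h$, with dual norm $\|\cdot\|_p^*$. We use the following facts from [15, Sections 4.1 and 4.2]. Here $p$ and $z$ are interior points and $r=\|z-p\|_p$.

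- **(F1)** $(\nabla\psi(z)-\nabla\psi(p))\cdot(z-p)\ge r^2/(1+r)$.
- **(F2)** If $r<1$, then $(1-r)\|h\|_p\le\|h\|_z\le\|h\|_p/(1-r)$ for all $h$. By integration, $\|\nabla\psi(z)-\nabla\psi(p)-\nabla^2\psi(p)(z-p)\|_p^*\le r^2/(1-r)$.
- **(F3)** If $\|h\|_p<1$, then $p+h$ is interior. Hence $\|h\|\le\Delta\|h\|_p$ for all $h$.
- **(F4)** $\|\nabla\psi(p)\|^*_p\le\sqrt\nu$, and $\nabla\psi(p)\cdot(z'-p)\le\nu$ for all $z'\in\mathcal K$.

Let $z(\tau)$ minimize $\tau\Phi+\psi$, so that $-\nabla\psi(z(\tau))\in\tau\,\partial\Phi(z(\tau))$. Put $\xi=\zeta/(200\Delta)$.

**One round.** All processors know a parameter $\tau$ and a point $p$ with $d=\|p-z\|_z\le1/10$, where $z=z(\tau)$. Each broadcasts its part of $\nabla\psi(p)$ and of the block diagonal matrix $\nabla^2\psi(p)$. These are rounded to a vector $g$ and a symmetric matrix $A$ with
$$\|g-\nabla\psi(p)\|^*_p\le\xi,\qquad(1-\xi)\nabla^2\psi(p)\preceq A\preceq(1+\xi)\nabla^2\psi(p).$$
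Everyone then computes the unconstrained minimizer $p^+$ of
$$\tau\Phi(z')+g\cdot z'+\tfrac12(z'-p)^TA(z'-p).$$
Monotonicity of $\partial\Phi$ gives
$$(p^+-z)^TA(p^+-z)\le\left(\nabla\psi(z)-g-A(z-p)\right)\cdot(p^+-z).$$
By (F2), $r=\|z-p\|_p\le d/(1-d)\le1/9$, and
$$\|p^+-z\|_z\le\frac{r^2/(1-r)+\xi(1+r)}{(1-\xi)(1-r)}\le2d^2+2\xi\le0.03.\tag{5}$$
In particular $p^+$ is interior, by (F3).

**Advancing.** Let $\tau'=(1+\frac1{20\sqrt\nu})\tau$, $z'=z(\tau')$ and $r=\|z'-z\|_z$. Monotonicity, (F1) and (F4) give
$$\frac{r^2}{1+r}\le\left(\frac{\tau'}\tau-1\right)\nabla\psi(z)\cdot(z'-z)\le\frac r{20}.$$
So $r\le1/19$. By (F2) and Equation 5, $\|p^+-z'\|_{z'}\le1/10$, and the next round can use $p^+$ and $\tau'$.

**Starting.** In the first round the processors broadcast their parts of $z(0)$, rounded so that the total error in $\|\cdot\|_{z(0)}$ is at most $0.03$. Take $\tau_0=1/(400\Gamma\Delta)$. By (F1), $r=\|z(\tau_0)-z(0)\|_{z(0)}$ satisfies $r^2/(1+r)\le1/400$. So $r\le1/19$, and the invariant $d\le1/10$ holds as above.

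**Stopping.** After $O(\sqrt\nu\log(Pf/\zeta))$ rounds we reach $\tau\ge10\nu/\zeta^2$. By (F4), $\Phi(z(\tau))\le\min_{\mathcal K}\Phi+\nu/\tau\le\zeta^2/10$. By Lemma 6.1, the component $b_P$ of $z(\tau)$ is within $\zeta/2$ of $w_P$.

Now keep $\tau$ fixed for $O(\log(1/\xi))$ more rounds. Equation 5 brings $d$ below $3\xi$. By (F3), the component $b_P$ of $p$ is then within $\zeta$ of $w_P$, and we output it.

**Message length.** At each point $z=z(\tau)$ used above, including $\tau=0$, we have $\|\nabla\psi(z)\|\le\tau\Gamma$. Suppose $z+h\in\mathcal K$. Applying (F1) to $z$ and $z+h/2$, and (F4) at $z+h/2$, gives
$$\|h\|_z\le2\nu+2+\tau\Gamma\Delta.$$
Since $\mathcal K$ contains a ball of radius $\kappa$, every vector of length $\kappa$ is a difference of two such vectors $h$. So $\nabla^2\psi(z)$ has polynomial norm. By (F2) and (F4), so do $\nabla^2\psi(p)$ and $\nabla\psi(p)$.

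Finally, (F3) gives $\nabla^2\psi\succeq\Delta^{-2}I$. Thus every transmitted number has polynomial size and needs only inverse polynomial accuracy. Each processor sends $O(f^2)$ numbers of $O(\log(Pf/\zeta))$ bits per round. Undoing the rescaling by $W$ proves the theorem. ∎
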